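# ON THE SUB-GAUSSIANITY OF THE STUDENTIZED r-CORRELOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary Gaussian process with mean zero and variance one be observed on a finite interval, in discrete or continuous time. We divide the error of its relay correlogram by an explicit statistic computed from the correlogram itself, and prove that the ratio has sub-Gaussian tails with an absolute constant. Nothing is assumed about the spectral measure. In mean square, the divisor has the order of the largest standard deviation of the correlogram, and it tends to zero for every ergodic process. The same holds for the ordinary correlogram. The divisor also serves for time averages of bounded even functions of finitely many values of the process. The constant then depends on the number of these values and on the least eigenvalue of their covariance matrix. We obtain finite-sample confidence intervals and bands, and show that the assumption of known variance cannot be removed.

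**Key words.** relay correlogram, sub-Gaussian standard, self-normalization, confidence band, ergodic theorem, stationary Gaussian process

## 1. Introduction

An estimate of a correlation function is useful only together with a statement of its accuracy. That accuracy depends on how fast the correlations decay, that is, on the function being estimated. We show that for Gaussian processes the accuracy can be read from the estimate, with sub-Gaussian confidence.

Let $Z$ be a *standard* stationary Gaussian process, so that $\mathbf EZ(t)=0$ and $\operatorname{Var}Z(t)=1$, and put $\rho(h)=\mathbf EZ(0)Z(h)$. We observe $Z$ on $[0,T)$. In continuous time, $Z$ is measurable and mean square continuous. In discrete time, $T$ and the lags are integers, and integrals over times or lags are sums.

DEFINITION 1.1. *Let $\phi(y)=\operatorname{sign}y$ and $\kappa=\sqrt{2/\pi}$, or let $\phi(y)=y$ and $\kappa=1$. The process*

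$$\widehat R(h)=\frac1T\int_{\{t\colon\, t,\,t+h\in[0,T)\}}Z(t)\,\phi(Z(t+h))\,dt$$

*is the* relay correlogram (r-correlogram) *in the first case and the* ordinary correlogram *in the second.*

Gaussian regression gives

$$r(h):=\mathbf E\widehat R(h)=\kappa\,(1-|h|/T)_+\,\rho(h).$$

We write $\widehat U(h)=\widehat R(h)-r(h)$.

The *sub-Gaussian standard* $\tau(\xi)$ of a random variable (r.v.) $\xi$ is the least $a\ge0$ such that $\mathbf Ee^{s\xi}\le e^{a^2s^2/2}$ for all real $s$. Put $\tau_0(\xi)=\tau(\xi-\mathbf E\xi)$. The functional $\tau$ is a norm, and $\mathbf P(|\xi|>\sqrt{2p}\,\tau(\xi))\le2e^{-p}$. Conversely, $\mathbf Ee^{\xi^2/a^2}\le2$ implies $\tau_0(\xi)\le Ca$; see [2]. The letters $C,c$ denote positive absolute constants, which may change from line to line. Any dependence on parameters is indicated.

Improving a bound of Castellucci [3], Giuliano, Ordóñez Cabrera, and Volodin [1] proved the following result, stated here in our normalization.

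THEOREM 1.1 (see [1]). *For the r-correlogram of any standard stationary Gaussian process, $\tau(\widehat U(h))\le2(1-h/T)$ for $0\le h<T$.*

This gives a confidence interval for $\rho(h)$ that requires no knowledge of the dependence. Its length, however, does not decrease with $T$. No deterministic length can tend to zero, as the process $Z(t)\equiv Z(0)$ shows.

The usual shrinking intervals rest on further information. The exponential bounds for the ordinary correlogram in [2] involve the unknown correlation function. Bartlett's formula [4] and Shao's self-normalized intervals [5] are asymptotic and require weak dependence. Block sampling [6] allows long memory, but assumes a limit theorem and a condition on correlations between blocks. For independent identically distributed summands, Giné, Götze, and Mason [7] showed that stochastically bounded self-normalized sums are sub-Gaussian. The self-normalized bounds for time series in [8, 9] rely on dependence coefficients.

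We prove a self-normalized sub-Gaussian bound under the hypotheses of Theorem 1.1 alone. It covers long memory and singular spectra, and its divisor has the order of the actual error. We know of no earlier bound of this kind, even for the ordinary correlogram.

The proof borrows several tools.

- We use the Gaussian Hölder inequality of [10], a form of the Brascamp–Lieb inequality. Its forerunner for stationary processes is [11].
- Smoothing the sign by an independent Gaussian component is an idea of Barber and Kolar [12]; see also [13]. Their bounds depend on a condition number, which is not available here.
- We use the Maurey–Pisier inequality [14], and an inequality for Cauchy transforms from Clark's theory [15].

The new steps are a martingale that reveals the spectrum in order of decreasing mass (Lemma 3.3) and a filter that bounds the divisor from below with exponentially high probability (Proposition 4.1).

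## 2. Main result

Define

$$\widehat S=\Big(\frac1T\int_{|h|<T}\widehat R(h)^2\,dh\Big)^{1/2},\qquad \widehat D=\big(\kappa-\widehat R(0)\big)_+ .$$

The first statistic is an empirical version of Bartlett's standard error. The second measures the power that is missing from the record. All statements below hold for both choices of $\phi$.

THEOREM 2.1. *There is an absolute constant $C$ such that, for every standard stationary Gaussian process and all $T$, $h$, and $x>0$,*

$$\mathbf P\big(|\widehat U(h)|>C(x\widehat S+\widehat D)\big)\le2e^{-x^2}.\tag{2.1}$$

*In particular, the mean of the ratio $\widehat U(h)/(\widehat S+\widehat D)$ and its standard $\tau_0$ are bounded by an absolute constant.*

Thus, for $|h|<T$, the interval with endpoints

$$\frac{\widehat R(h)\pm C\big(\widehat S\sqrt{\ln(2/\alpha)}+\widehat D\big)}{\kappa(1-|h|/T)}\tag{2.2}$$

covers $\rho(h)$ with probability at least $1-\alpha$. The constant given by our proof is very large, and we do not try to optimize it.

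The same two statistics control the error in the ergodic theorem for other observables. For lags $h_1,\dots,h_d$ and a Borel function $\Psi\colon\mathbb R^d\to[-1,1]$, put $\mathbf Z(t)=(Z(t+h_i))_{i\le d}$ and

$$\widehat U_\Psi=\frac1T\int\big(\Psi(\mathbf Z(t))-\mathbf E\Psi(\mathbf Z(0))\big)\,dt .$$

The integral is over those $t$ for which all $t+h_i$ lie in $[0,T)$.

THEOREM 2.2. *Let $Z$ be a standard stationary Gaussian process, and let the least eigenvalue of $\operatorname{Cov}\mathbf Z(0)$ be at least $\gamma>0$. If $\Psi(-y)=\Psi(y)$, then*

$$\mathbf P\big(|\widehat U_\Psi|>C_{d,\gamma}(x\widehat S+\widehat D)\big)\le2e^{-x^2},\qquad x>0.$$

*For arbitrary $\Psi$, the same holds with $(x\widehat S+\widehat D)^{1/2}$ in place of $x\widehat S+\widehat D$.*

For example, $\Psi(y_1,y_2)=\operatorname{sign}(y_1y_2)$ gives the polarity coincidence correlogram, with $\gamma=1-|\rho(h)|$. For $d=1$ the constant is absolute.

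Both theorems are proved in section 4. We first discuss the size of the divisor. Let

$$\sigma_T^2=\frac1T\int_{|h|<T}\rho(h)^2\,dh .$$

PROPOSITION 2.1. *Each of the quantities $\mathbf E(\widehat S+\widehat D)^2$ and $\sup_h\mathbf E\widehat U(h)^2$ lies between $c\sigma_T^2$ and $C\sigma_T^2$.*

*Proof.* Apply (3.2) below with $z=0$, $Y=Z$, and $B$ the shift by $h$. Together with Lemma 3.1, it gives $\mathbf P(|\widehat U(h)|>Cp\sigma_T)\le2e^{-p}$ for $p\ge1$. Hence $\mathbf E\widehat U(h)^2\le C\sigma_T^2$.

The function $y\phi(y)$ is even and has a nonzero second Hermite coefficient. So the covariance of its values at $Z(0)$ and $Z(h)$ is at least $c\rho(h)^2$, and Lemma 3.1(c) gives $\mathbf E\widehat U(0)^2\ge c\sigma_T^2$.

Finally, $\widehat D\le|\widehat U(0)|$ and $\mathbf E\widehat S^2=T^{-1}\int(r^2+\mathbf E\widehat U^2)\,dh$. It remains to use Lemma 3.1(c) again. Proposition 2.1 is proved.

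By Wiener's lemma, $\sigma_T\to0$ exactly when the spectral measure has no atoms, that is, when $Z$ is ergodic. If $\rho$ is square integrable, then $\sigma_T$ has order $T^{-1/2}$.

The next result shows that, in continuous time and for $0<h\le T/2$, the interval (2.2), intersected with $[-1,1]$, has the minimax order of length on all the classes $\{\sigma_T\le s\}$ at once.

PROPOSITION 2.2. *Let time be continuous, and let $T,h>0$, $0<s\le1$, and $0<\alpha\le1/16$. Suppose that an interval computed from the observed path covers $\rho(h)$ with probability at least $1-\alpha$ for every standard stationary Gaussian process with $\sigma_T\le s$. Then, for one of these processes, its length is at least $c\min\{1,s\sqrt{\ln(1/\alpha)}\}$ with probability at least $2/5$.*

*Proof.* Let $k=\lceil s^{-2}\rceil$ and $0\le\theta\le1/2$. Let $\mathbf P_\theta$ be the law of

$$\sum_{j=1}^{2k}\Big(\frac{1+(-1)^j\theta}{2k}\Big)^{1/2}(\xi_j\cos\lambda_jt+\xi_j'\sin\lambda_jt),\qquad\lambda_j=\frac{j\pi L}h,$$

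where the $\xi_j,\xi_j'$ are independent standard normal r.v.'s and $L$ is odd. Then $\rho(h)=\theta$, and $\sigma_T^2\to(1+\theta^2)/(2k)<s^2$ as $L\to\infty$. Fix a large $L$.

Comparing the laws of the $4k$ coefficients, we see that the relative entropy of $\mathbf P_0$ with respect to $\mathbf P_\theta$ is at most $3k\theta^2$. Take $\theta^2=\min\{1/4,\ln(1/\alpha)/(12k)\}$, and let $A$ be the event that the interval misses $\theta$. Since $\mathbf P_\theta(A)\le\alpha$, the entropy inequality gives

$$\mathbf P_0(A)\le\frac{3k\theta^2+\ln2}{\ln(1/\alpha)}\le\frac12 .$$

Under $\mathbf P_0$, the interval therefore contains both $0$ and $\theta$ with probability at least $1/2-\alpha$. Proposition 2.2 is proved.

In discrete time, (2.1) and the union bound give a band for $r$ over all lags, with half-width $C(\widehat S\sqrt{\ln(4T/\alpha)}+\widehat D)$. In continuous time there is also a band, and it needs no smoothness assumption. Let $A_\delta u(h)$ be the average of $u$ over $[h-\delta,h+\delta]$, and put $\widehat\omega(\delta)=\sup_h|\widehat R(h)-A_\delta\widehat R(h)|$.

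COROLLARY 2.1. *In continuous time, with probability at least $1-\alpha$,*

$$\sup_h|\widehat U(h)|\le\inf_{0<\delta\le T}\Big\{2\widehat\omega(\delta)+C\widehat S\sqrt{\ln\frac{2T}{\alpha\delta}}\Big\}+C\widehat D .$$

*Proof.* We have $\widehat S>0$ almost surely, because $\widehat R$ is continuous and $\widehat R(0)>0$. With $C$ from (2.1), put $\xi(h)=(|\widehat U(h)|/C-\widehat D)_+/\widehat S$. Then $\mathbf Ee^{\xi(h)^2/2}\le3$, and $\xi(h)=0$ for $|h|\ge T$. Hence $\int(e^{\xi^2/2}-1)\,dh\le4T/\alpha$ with probability at least $1-\alpha$. On this event Jensen's inequality gives, for all $\delta$,

$$\sup_h|A_\delta\widehat U(h)|\le C\Big(\widehat S\sqrt{2\ln\big(1+2T/(\alpha\delta)\big)}+\widehat D\Big).$$

The function $r$ is positive definite, and the operator $\mathrm{Id}-A_\delta$ has a nonnegative Fourier multiplier. Therefore

$$|r(h)-A_\delta r(h)|\le r(0)-A_\delta r(0)\le\widehat D+\widehat\omega(\delta)+|A_\delta\widehat U(0)|.$$

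Now write $\widehat U=(\widehat R-A_\delta\widehat R)+A_\delta\widehat U+(A_\delta r-r)$. Corollary 2.1 is proved.

In the following remarks time is discrete, and $\xi,e_0,e_1,\dots$ are independent standard normal r.v.'s.

*Remark* 2.1. The random divisor cannot be replaced by $\sigma_T$. For $Z(t)=T^{-1/4}\xi+(1-T^{-1/2})^{1/2}e_t$, the number $\sigma_T$ has order $T^{-1/2}$, while $\sqrt T\,\mathbf E[\widehat U(1)\mid\xi]\to\kappa(\xi^2-1)$. The limit is not sub-Gaussian, so $\tau(\widehat U(1))/\sigma_T\to\infty$. Studentization thus makes the tails lighter.

*Remark* 2.2. The variance must be known. Let $\mathbf P_0$ and $\mathbf P_1$ be the laws of $e_t/\sqrt2$ and $(e_t+\xi)/\sqrt2$, $0\le t<T$. Their densities show that $\mathbf P_0\le\sqrt{1+T}\,\mathbf P_1$. Take $\alpha=1/(4\sqrt{1+T})$. An interval for the lag one correlation that has level $1-\alpha$ under both laws contains $0$ and $1/2$ with $\mathbf P_0$-probability at least $1/2$. For standard white noise, by contrast, (2.2) has length of order $\sqrt{(\ln T)/T}$ at this level.

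The same comparison gives $\mathbf P_1(|\widehat U(1)|\ge c\sqrt T\,\widehat S)\ge c/\sqrt T$ for large $T$. So $\widehat D$ cannot be omitted from (2.1).

## 3. Technicalities

We divide time by $T$. The time set becomes $\mathbb R$, or $T^{-1}\mathbb Z$ with mass $1/T$ at each point, and the observation set $I=[0,1)$ has measure one. Functions on $I$ are extended by zero. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and a process regarded as an element of $L^2$ is first restricted to $I$.

The frequency set $\Lambda$ is $\mathbb R$ or $[-\pi T,\pi T]$. In the second case, distances between frequencies are taken modulo $2\pi T$. With $\mathcal Fu(\lambda)=\int u(t)e^{-i\lambda t}dt$ we have $2\pi\|u\|^2=\int_\Lambda|\mathcal Fu|^2$. The kernel $\chi(\theta)=\int_Ie^{i\theta t}dt$ satisfies

$$|\chi(\theta)|\ge2/\pi\quad(|\theta|\le\pi),\qquad|\chi(x-\lambda)|\le\pi/\operatorname{dist}(x,\lambda).$$

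We partition $\Lambda$ into *cells* $J_k=\{\pi k\le|\lambda|<\pi(k+1)\}$, $k\ge0$. In discrete time, $k<T$ and the points $\pm\pi T$ are added to the last cell.

Let $Y$ be a centered stationary Gaussian process of variance at most one. Denote by $F_Y$ its symmetric spectral measure, by $\rho_Y$ its covariance function, and by $K_Y$ its covariance operator on $L^2(I)$. Put

$$a_k=F_Y(J_k),\qquad q(Y)=\max_ka_k,\qquad\sigma(Y)^2=\sum_ka_k^2,$$

$$f_Y(\lambda)=\mathbf E|\mathcal FY(\lambda)|^2=\int|\chi(x-\lambda)|^2F_Y(dx).$$

Note that $\sigma(Y)^2\le q(Y)\le\sigma(Y)$. A *part* of $Y$ is the process obtained by restricting its spectral representation to a union of cells. Disjoint unions give independent parts.

We use three known facts. In the first two, $V$ is a centered Gaussian vector in a separable Hilbert space, with covariance operator $K$.

**(G1)** If $0\le4s\|K\|\le1$, then $\mathbf Ee^{s\|V\|^2}\le e^{2s\operatorname{tr}K}$. Hence $\mathbf P(\|V\|^2>2\operatorname{tr}K+4p\|K\|)\le e^{-p}$.

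**(G2)** (See [14].) If $\Phi$ is continuously differentiable and $\Phi(V)$ is integrable, then

$$\mathbf Ee^{s(\Phi(V)-\mathbf E\Phi(V))}\le\mathbf E\exp\{\pi^2s^2\|K\|\,\|\nabla\Phi(V)\|^2/8\}.$$

**(G3)** (See [10, Theorem 1].) Let $V_1,\dots,V_n$ be jointly Gaussian centered finite-dimensional vectors whose joint covariance matrix is at most $\ell\operatorname{diag}(\operatorname{Cov}V_1,\dots,\operatorname{Cov}V_n)$. Then $\mathbf E\prod_if_i(V_i)\le\prod_i(\mathbf Ef_i(V_i)^\ell)^{1/\ell}$ for all measurable $f_i\ge0$.

LEMMA 3.1. *The following estimates hold:*

(a) $\|K_Y\|\le Cq(Y)$;

(b) $f_Y\ge ca_k$ *on* $J_k$;

(c) $c\sigma(Y)^2\le\int_{|t|<1}(1-|t|)^2\rho_Y^2\,dt\le\int_{|t|<1}\rho_Y^2\,dt\le C\sigma(Y)^2$.

*Proof.* Let $u$ vanish outside $(-1,1)$. The Sobolev inequality on intervals of length $\pi$ gives

$$\sum_k\sup_{J_k}|\mathcal Fu|^2\le C\int_\Lambda\big(|\mathcal Fu|^2+|(\mathcal Fu)'|^2\big)\le C\|u\|^2 .$$

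Since $\langle K_Yu,u\rangle=\int|\mathcal Fu|^2dF_Y$ for $u\in L^2(I)$, this proves (a). It also gives $|\int u\rho_Y|\le\int|\mathcal Fu|\,dF_Y\le C\sigma(Y)\|u\|$, which is the upper bound in (c).

Estimate (b) follows from the lower bound on $|\chi|$ and the symmetry of $F_Y$. It implies the lower bound in (c), because $f_Y$ is the Fourier transform of $(1-|t|)_+\rho_Y(t)$. Lemma 3.1 is proved.

LEMMA 3.2. *Let $(X(t),V(t))$, $t\in I$, be a measurable centered Gaussian process in $\mathbb R\times\mathbb R^d$. Suppose that $\mathbf E\|X\|^2\le1$, that the coordinates of $V(t)$ have variances at most one, and that $\operatorname{Cov}V(t)\ge\gamma\,\mathrm{Id}$ with $\gamma>0$. Let the covariance operators of $X$ and of the coordinates of $V$ have norms at most $q$, and let $\psi$ be measurable.*

(a) *If $|\psi(t,y)|\le|u(t)|(1+|y|)$, then $\tau_0^2\big(\int_I\psi(t,V(t))\,dt\big)\le C_{d,\gamma}\,q\|u\|^2$.*

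(b) *If $|\psi|\le1$, then $\tau_0^2\big(\int_IX(t)\psi(t,V(t))\,dt\big)\le C_{d,\gamma}\,q$.*

*Proof.* We begin with (b). Let $t_1,t_2,\dots$ be independent uniform points of $I$, independent of the processes, and argue conditionally on them. Put $s(t)=1+\operatorname{Var}X(t)$. Take further independent centered normal r.v.'s $\zeta_i$ with variances $s(t_i)$, and let $V_i=(X(t_i)+\zeta_i,V(t_i))$. The inequality $\operatorname{Var}(\xi+\xi')\ge\frac12\operatorname{Var}\xi-\operatorname{Var}\xi'$ shows that $\operatorname{Cov}V_i\ge(\gamma/2)\,\mathrm{Id}$.

The covariance matrix of $(X(t_i))_{i\le n}$, divided by $n$, has the same norm as the operator $n^{-1}\sum_{i\le n}X(t_i)\otimes X(t_i)$ on $L^2(\mathbf P)$. By the strong law of large numbers in the Hilbert–Schmidt norm, this operator converges to $\int_IX(t)\otimes X(t)\,dt$, whose norm is at most $q$. The same applies to each coordinate of $V$. Also, $\max_{i\le n}s(t_i)=o(n)$.

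The norm of a nonnegative block matrix is at most the sum of the norms of its diagonal blocks. So, for almost every sequence $(t_i)$ and all large $n$, (G3) applies with $\ell=2(d+2)qn/\gamma$.

The r.v. $(X(t_i)+\zeta_i)\psi(t_i,V(t_i))$ is dominated in modulus by a normal r.v. of variance at most $2s(t_i)$. Its $\tau_0^2$ is therefore at most $Cs(t_i)$. Let $\xi(t)$ be the centered version of $X(t)\psi(t,V(t))$. Jensen's inequality in the $\zeta_i$, followed by (G3), gives

$$\mathbf E\exp\Big\{\frac\theta n\sum_{i\le n}\xi(t_i)\Big\}\le\exp\Big\{\frac{C\theta^2\ell}{n^2}\sum_{i\le n}s(t_i)\Big\}.$$

By the strong law and Fubini's theorem, for almost every $(t_i)$ the average on the left converges almost surely to $\int_I\xi$. Since $\int_Is\le2$, Fatou's lemma gives (b).

For (a), repeat the argument with $V_i=V(t_i)$, using $\tau_0^2(\psi(t,V(t)))\le C_du(t)^2$. Lemma 3.2 is proved.

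Lemma 3.2 gives fluctuations of order $\sqrt{q(Y)}$. We need the order $\sigma(Y)$, which may be much smaller. The next lemma uses the fact that most of the variance is always carried by cells of mass $O(\sigma(Y)^2)$.

LEMMA 3.3. *Let $Y$ have variance $v\in(0,1]$, and write $q=q(Y)$, $\sigma=\sigma(Y)$. Let $\Xi$ be a Borel function on $L^2(I)$ with $\Xi(Y)$ integrable, and let $0<\delta<v$, $A\ge1$, $\nu\ge0$. Suppose that, for every part $Y'$ of $Y$ with variance at least $v-\delta$ and every $u\in L^2(I)$,*

(i) $\tau_0^2(\Xi(u+Y'))\le Aq(Y')(1+\|u\|^2)$;

(ii) *the function $\Phi(u)=\mathbf E\Xi(u+Y')$ is continuously differentiable, and $\|\nabla\Phi(u)\|^2\le A(\nu+\|u\|^2)$.*

*Then, for $p\ge1$,*

$$\mathbf P\big(|\Xi(Y)-\mathbf E\Xi(Y)|>C_{A,\delta}(\sqrt p\,\sigma+pq+\sqrt{pq\nu})\big)\le2e^{-p}.$$

*Proof.* Constants in this proof depend on $A$ and $\delta$. Put $\theta_j=2^j\sigma^2/\delta$, and let $l\ge0$ be the least index with $\theta_l\ge q$. Then $\sum_{j\le l}\theta_j\le Cq$.

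Let $Y_0$ be the part formed by the cells with $a_k\le\theta_0$. For $1\le j\le l$, let $Y_j$ be formed by the cells with $\theta_{j-1}<a_k\le\theta_j$, and let $m_j$ be its variance. Then

$$\sum_{j\ge1}\theta_jm_j\le2\sigma^2,\qquad\sum_{j\ge1}m_j\le\delta .$$

In particular, $Y_0$ has variance at least $v-\delta$.

Write $Y_{>j}=\sum_{i>j}Y_i$ and $\Xi_j=\mathbf E[\Xi(Y)\mid Y_j,\dots,Y_l]$, with $\Xi_{l+1}=\mathbf E\Xi(Y)$. By (i),

$$\mathbf E[e^{s(\Xi_0-\Xi_1)}\mid Y_1,\dots,Y_l]\le\exp\{Cs^2\theta_0(1+\|Y_{>0}\|^2)\}.$$

For $j\ge1$ we have $\Xi_j=\Phi(Y_j+Y_{>j})$, where $\Phi$ corresponds to $Y'=Y_0+\dots+Y_{j-1}$. Since $\|K_{Y_j}\|\le C\theta_j\le Cq$, condition (ii), (G2), and (G1) give, for $|s|\le c/q$,

$$\mathbf E[e^{s(\Xi_j-\Xi_{j+1})}\mid Y_{j+1},\dots,Y_l]\le\exp\{Cs^2\theta_j(\nu+m_j+\|Y_{>j}\|^2)\}.$$

Put $Q=\sum_{j\le l}\theta_j\|Y_{>j}\|^2$. Integrating successively over $Y_0,\dots,Y_l$, we obtain

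$$\mathbf E\exp\{s(\Xi(Y)-\mathbf E\Xi(Y))-Cs^2Q\}\le e^{Cs^2(\sigma^2+q\nu)}.$$

The r.v. $Q$ is the squared norm of the Gaussian vector $(\sqrt{\theta_j}\,Y_{>j})_{j\le l}$. The covariance operator of this vector has trace $\sum_{i\ge1}m_i\sum_{j<i}\theta_j\le2\sigma^2$ and norm at most $Cq\sum_j\theta_j\le Cq^2$. After decreasing $c$, (G1) and the Cauchy–Schwarz inequality yield

$$\mathbf Ee^{s(\Xi(Y)-\mathbf E\Xi(Y))/2}\le e^{Cs^2(\sigma^2+q\nu)},\qquad|s|\le c/q .$$

The exponential Chebyshev inequality completes the argument. Lemma 3.3 is proved.

Fix $v_0=1/512$, and let $Y$ have variance $v\in[v_0,1]$. Put $g(y)=\mathbf E\phi(y+Y(0))$. In the ordinary case, $g(y)=y$. In the relay case, $g$ is odd, $g'(y)=\kappa v^{-1/2}e^{-y^2/(2v)}$, and $yg(y)$ is comparable to $\min(y^2,|y|)$. In both cases,

$$\begin{gathered}g(y)^2+|g'(y)-g'(0)|\le Cyg(y),\\ \kappa\le g'(0)\le\kappa+C(1-v),\qquad vg'(y)\le\kappa-\tfrac12\kappa(1-v).\end{gathered}\tag{3.1}$$

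For $z\in L^2(I)$ and $p\ge1$, with $q=q(Y)$ and $\sigma=\sigma(Y)$, define

$$N=\langle z,g(z)\rangle,\qquad\Delta=\sqrt p\,\sigma+pq+\sqrt{pqN}.$$

Call an operator $B$ on $L^2(I)$ *admissible* if $\|B\|\le1$ and $|\mathbf E[(BY')(t)Y'(t)]|\le1$ almost everywhere for each part $Y'$ of $Y$. Put $\eta_B(t)=\mathbf E[(BY)(t)Y(t)]$. The shift $B_hu(t)=u(t-h)$ is admissible, and $\eta_{B_h}=\rho_Y(h)\mathbf 1_{I\cap(I+h)}$.

LEMMA 3.4. *Let $v\ge v_0$, let $z,u\in L^2(I)$ be nonrandom, and let $B$ be admissible. Each of the following inequalities holds with probability at least $1-2e^{-p}$:*

$$|\langle BY,\phi(z+Y)\rangle-\langle\eta_B,g'(z)\rangle|\le C\Delta,\tag{3.2}$$

$$|\langle u,\phi(z+Y)\rangle|\le C\|u\|(\sqrt N+\sqrt{pq}),\tag{3.3}$$

$$|\langle z,\phi(z+Y)\rangle-N|\le C\Delta.\tag{3.4}$$

*Proof.* The three random scalar products have means $\langle\eta_B,g'(z)\rangle$, $\langle u,g(z)\rangle$, and $N$. The first of these is found by Gaussian regression. Also, $\|g(z)\|^2\le CN$ by (3.1).

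Let $\phi(y)=y$. Then $N=\|z\|^2$, and the terms linear in $Y$ are bounded by Lemma 3.1(a). The quadratic form $\langle BY,Y\rangle$ is given by the operator $K_Y^{1/2}BK_Y^{1/2}$. Its norm is at most $Cq$, and its Hilbert–Schmidt norm is at most that of $K_Y$, hence at most $C\sigma$. The usual bound for Gaussian quadratic forms gives (3.2).

Let $\phi=\operatorname{sign}$. Inequality (3.3) follows from Lemma 3.2(a). So does (3.4), because

$$\big|z\operatorname{sign}(z+y)-|z|\big|\le2\min(|z|,|y|)\le2\min(1,|z|)(1+|y|)$$

and $\|\min(1,|z|)\|^2\le CN$.

For (3.2), apply Lemma 3.3 to $\Xi(u)=\langle Bu,\operatorname{sign}(z+u)\rangle$, with $\delta=v_0/2$ and $\nu=N$. Condition (i) follows from the two parts of Lemma 3.2 with $X=BY'$ and $V=Y'$. To check (ii), define $\tilde g$ and $\tilde\eta$ as $g$ and $\eta_B$, with $Y'$ in place of $Y$. Then

$$\Phi(u)=\langle Bu,\tilde g(z+u)\rangle+\langle\tilde\eta,\tilde g'(z+u)\rangle,$$

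$$\nabla\Phi(u)=B^*\tilde g(z+u)+(Bu)\,\tilde g'(z+u)+\tilde\eta\,\tilde g''(z+u).$$

The gradient is continuous in $u$ by dominated convergence. We have $|\tilde\eta|\le1$, $|\tilde g'|\le C$, and $|\tilde g(y)|+|\tilde g''(y)|\le C\min(1,|y|)$. Hence $\|\nabla\Phi(u)\|^2\le C(N+\|u\|^2)$. Lemma 3.4 is proved.

Restricting a process to $I$ spreads its Fourier transform outside its spectrum. The last lemma bounds this leakage with exponentially high probability.

LEMMA 3.5. *Let $z$ be a centered stationary Gaussian process of variance $m$ whose spectral measure is carried by at most $n$ cells, and let $0<\varepsilon<1$. There is a nonrandom symmetric Borel set $\Gamma\subset\Lambda$, containing these cells and of Lebesgue measure at most $Cn/\varepsilon^2$, such that*

$$\mathbf P\Big(\int_{\Lambda\setminus\Gamma}|\mathcal Fz|^2>C\varepsilon^2m\Big)\le e^{-\varepsilon^2n}.$$

*Proof.* We may assume that $m>0$. For a finite compactly supported measure $\mu$ on $\mathbb R$ and a complex function $\psi\in L^2(\mu)$, put $H_\psi(\lambda)=\int\psi(x)(\lambda-x)^{-1}\mu(dx)$. For every $\beta>0$,

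$$\int_{\mathbb R\setminus\operatorname{supp}\mu}\frac{|H_\psi|^2}{\beta^2+H_1^2}\,d\lambda\le\frac\pi\beta\int|\psi|^2d\mu .\tag{3.5}$$

This is a classical fact (cf. [15]), and we include a short proof. Solve in $L^2(\mu)$ the linear equation

$$\dot\psi_t(x)=ix\psi_t(x)-y(t)/\beta,\qquad y(t)=\int\psi_t\,d\mu,\qquad\psi_0=\psi .$$

The derivative of $\int|\psi_t|^2d\mu$ is $-2|y(t)|^2/\beta$, so $\int_0^\infty|y|^2dt\le(\beta/2)\int|\psi|^2d\mu$. For $\operatorname{Re}s>0$, the Laplace transform of $y$ equals

$$\beta\int\frac{\psi\,d\mu}{s-ix}\Big/\Big(\beta+\int\frac{d\mu}{s-ix}\Big).$$

Plancherel's theorem and Fatou's lemma, as $\operatorname{Re}s\downarrow0$, give (3.5).

Suppose first that time is continuous. Take $\mu=F_z$ and $\beta=m/n$, and let $\Gamma_1=\{\lambda\notin\operatorname{supp}\mu\colon|H_1(\lambda)|>\beta\}$. This set is symmetric, and (3.5) with $\psi=1$ shows that its measure is at most $Cn$. Let $\Gamma_2$ be the $\varepsilon^{-2}$-neighborhood of the given cells, and put $\Gamma=(\Gamma_1\cup\Gamma_2)\cap\Lambda$. By (3.5),

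$$\int_{\Lambda\setminus\Gamma}|H_\psi|^2\le2\pi\beta\int|\psi|^2d\mu .\tag{3.6}$$

Let $K$ be the covariance operator of the Gaussian vector $\mathbf 1_{\Lambda\setminus\Gamma}\mathcal Fz$. The upper bound on $|\chi|$ gives $\operatorname{tr}K\le C\varepsilon^2m$. The unit ball of the Cameron–Martin space of $z$ consists of functions $\int e^{ixt}\psi(x)F_z(dx)$ with $\int|\psi|^2dF_z\le1$. Hence

$$\|K\|\le\sup_\psi\int_{\Lambda\setminus\Gamma}\Big|\int\chi(x-\lambda)\psi(x)F_z(dx)\Big|^2d\lambda .$$

Since $\chi(\theta)=(e^{i\theta}-1)/(i\theta)$, the inner integral is bounded in modulus by $|H_\psi|+|H_{e^{ix}\psi}|$. So (3.6) gives $\|K\|\le Cm/n$, and the assertion follows from (G1).

In discrete time, take $\Gamma=\Lambda$ if $n\ge T$. Otherwise, let $\mu$ be the sum of the translates of $F_z$ by $0$ and $\pm2\pi T$, and define $\Gamma$ as before. The functions $\psi$ may be taken $2\pi T$-periodic. For $|\theta|\le2\pi T$,

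$$\chi(\theta)=\frac{e^{i\theta}-1}{T(e^{i\theta/T}-1)}=\sum_{j=-1}^1\frac{e^{i\theta}-1}{i(\theta+2\pi Tj)}+O(1/T).$$

The sum is handled by (3.6). The remainder contributes at most $Cm/T\le Cm/n$ to the bound on $\|K\|$. Lemma 3.5 is proved.

## 4. Proof of the main result

We keep the time scale of section 3. For $p\ge1$, put $W=\sqrt p\,\widehat S+\widehat D$.

PROPOSITION 4.1. *For every $p\ge1$, the process $Z$ can be split into independent parts $z$ and $Y$, with variances $m$ and $v=1-m$, so that $pq(Y)\le m$ and the following holds with probability at least $1-9e^{-p}$:*

(a) *if $v<v_0$, then $1+\widehat R(0)\le CW$;*

(b) *if $v\ge v_0$, then $m+N+\Delta\le CW$.*

*Here $N$ and $\Delta$ are defined as in section 3, using the random path $z$.*

*Proof.* Let $\varepsilon\in(0,1)$ be a small absolute constant, to be fixed at the end. Until then, $C$ and $c$ do not depend on $\varepsilon$.

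*The splitting.* Arrange the masses $a_k=F_Z(J_k)$ in decreasing order, $a_{(1)}\ge a_{(2)}\ge\cdots$, adding zeros if necessary. There is an integer $n$ with

$$p/\varepsilon^2\le n\le C_\varepsilon p,\qquad na_{(n)}\le\varepsilon^4 .$$

Indeed, if there were none and $C_\varepsilon$ were large enough, comparison with the harmonic series would give $\sum_ka_k>1$.

Let $z$ be the part formed by the $n$ heaviest cells (all cells, if there are fewer), and let $Y=Z-z$. With $q=q(Y)$ and $\sigma=\sigma(Y)$,

$$nq\le m,\qquad pq\le\varepsilon^2m,\qquad n\sigma^2\le nq\le\varepsilon^4 .\tag{4.1}$$

*The filter.* Take $\Gamma$ from Lemma 3.5. Define $w=1$ on $\Gamma$, and

$$w=\frac{\sqrt n\,a_k}{\sigma+\sqrt n\,q}\quad\text{on }J_k\setminus\Gamma ,$$

with $0/0=0$. Only cells of $Y$ occur in this formula. The function $w$ is even, $0\le w\le1$, and $\int w^2\le Cn/\varepsilon^2$.

Let $b$ be the real function with $\mathcal Fb=w$, and let $Bu$ be the restriction of $b*u$ to $I$. Then $0\le B\le\mathrm{Id}$, and

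$$\langle BZ,\phi(Z)\rangle=\int b(h)\widehat R(h)\,dh\le\|b\|\,\widehat S\le C_\varepsilon\sqrt p\,\widehat S .\tag{4.2}$$

By Lemma 3.5, with probability at least $1-e^{-p}$,

$$\|Bz-z\|\le C\varepsilon\sqrt m .\tag{4.3}$$

We now bound the left side of (4.2) from below.

*Case* (a). By (G1) and (4.1), $\|Y\|^2\le2v_0+C\varepsilon^2$ with probability at least $1-e^{-p}$. Together with (4.3), this gives $\|BZ-Z\|\le1/16+C\varepsilon\le1/8$ for small $\varepsilon$.

For both choices of $\phi$, we have $\langle Z,\phi(Z)\rangle=\widehat R(0)$ and $\|\phi(Z)\|\le1+\widehat R(0)$. Hence

$$C_\varepsilon\sqrt p\,\widehat S\ge\tfrac78\widehat R(0)-\tfrac18\ge\tfrac78\kappa-\tfrac18-\widehat D\ge\tfrac12-\widehat D .$$

These inequalities bound both $1$ and $\widehat R(0)$ by $C_\varepsilon W$.

*Case* (b). For any part $Y'$ of $Y$, Lemma 3.1(c) and (4.1) give

$$|\mathbf E[(BY')(t)Y'(t)]|=\Big|\int_Ib(t-s)\rho_{Y'}(t-s)\,ds\Big|\le C\|b\|\sigma\le C\varepsilon .\tag{4.4}$$

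Thus $B$ is admissible for small $\varepsilon$.

Put $M=\int_I\eta_B=(2\pi)^{-1}\int wf_Y\ge0$. On every cell $J_k$ of $Y$ we have $w\ge\sqrt n\,a_k/(\sigma+\sqrt n\,q)$. By Lemma 3.1(b),

$$M\ge\frac{c\sqrt n\,\sigma^2}{\sigma+\sqrt n\,q}\ge c(\sqrt n\,\sigma-nq).$$

So $\sqrt n\,\sigma\le CM+m$. Let $L=M+m+N$. Since $\sqrt p\le\varepsilon\sqrt n$, it follows from (4.1) that

$$\Delta\le\varepsilon\sqrt n\,\sigma+\varepsilon^2m+\varepsilon\sqrt{mN}\le C\varepsilon L .\tag{4.5}$$

Conditionally on $z$, apply (3.2) to $B$ and to the identity, apply (3.3) to $u=Bz-z$, and apply (3.4). These four inequalities and (4.3) hold together with probability at least $1-9e^{-p}$. On that event, (3.1), (4.1), (4.4), and (4.5) give

$$\langle z,\phi(Z)\rangle\ge N-C\varepsilon L,\qquad|\langle Bz-z,\phi(Z)\rangle|\le C\varepsilon L,$$

$$\langle BY,\phi(Z)\rangle\ge g'(0)M-C\varepsilon N-C\Delta\ge\kappa M-C\varepsilon L .$$

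The three scalar products add up to the left side of (4.2). Therefore

$$N+\kappa M\le C_\varepsilon\sqrt p\,\widehat S+C\varepsilon L .\tag{4.6}$$

On the same event, the last inequality in (3.1) gives

$$\widehat R(0)\le N+v\int_Ig'(z)\,dt+C\Delta\le N+\kappa-\tfrac12\kappa m+C\varepsilon L,$$

and hence

$$\tfrac12\kappa m\le\widehat D+N+C\varepsilon L .\tag{4.7}$$

Adding (4.7) to twice (4.6), we obtain $\frac12\kappa L\le C_\varepsilon W+C\varepsilon L$. Fix $\varepsilon$ so small that the earlier requirements hold and the last term is at most $\kappa L/4$. Then $L\le CW$, and (4.5) bounds $\Delta$. Proposition 4.1 is proved.

*Proof of Theorem* 2.1. Take the splitting from Proposition 4.1. We may assume that $|h|<1$. In case (a), the bound $|\widehat R(h)|\le\widehat R(0)$ gives $|\widehat U(h)|\le1+\widehat R(0)\le CW$.

In case (b), write

$$\widehat R(h)=\langle B_hz,\phi(Z)\rangle+\langle B_hY,\phi(Z)\rangle$$

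and condition on $z$. Put $z'=z\mathbf 1_{\{|z|\le1\}}$ in the relay case and $z'=z$ in the ordinary case. Then $\|z'\|^2\le CN$. In the relay case, the contribution of $z-z'$ to the first term is at most $\int_I|z-z'|\le CN$ in modulus. So (3.3), with $u=B_hz'$, bounds the first term by $C(N+\Delta)$.

By (3.2), the second term differs by at most $C\Delta$ from

$$\rho_Y(h)\int_{I\cap(I+h)}g'(z(t))\,dt .$$

By (3.1) and the inequality $|\rho(h)-\rho_Y(h)|\le m$, this expression differs from $\kappa(1-|h|)\rho(h)$ by at most $C(N+m)$. Thus $|\widehat U(h)|\le C(m+N+\Delta)\le CW$.

In both cases, $\mathbf P(|\widehat U(h)|>CW)\le13e^{-p}$. If $x^2\le\ln2$, then (2.1) is trivial. Otherwise, take $p=x^2+2\le4x^2$ and note that $13e^{-2}<2$. The assertion about the ratio follows from (2.1) with $x\ge1$. Theorem 2.1 is proved.

*Proof of Theorem* 2.2. Constants may now depend on $d$ and $\gamma$. Take the splitting from Proposition 4.1. If $v<v_0$ or $m>\gamma/(4d)$, then $W\ge c$ with probability at least $1-9e^{-p}$, and the bound $|\widehat U_\Psi|\le2$ suffices. Assume therefore that $m\le\gamma/(4d)$. Since $\gamma\le1$, we are in case (b).

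We may take $h_1=0$. Let $I'$ be the set of $t$ with all $t+h_i\in I$, and write $\mathbf u(t)=(u(t+h_i))_{i\le d}$ for any function or process $u$. Conditionally on $z$, we apply Lemma 3.3 to

$$\Xi(u)=\int_{I'}\Psi(\mathbf z(t)+\mathbf u(t))\,dt,\qquad\delta=\frac\gamma{4d}.$$

Let $Y'$ be a part of $Y$ with variance at least $v-\delta$. Then $Z-Y'$ has variance at most $\gamma/(2d)$, so $\operatorname{Cov}\mathbf Y'(t)\ge(\gamma/2)\,\mathrm{Id}$. Condition (i) follows from Lemma 3.2(a). Moreover, $G(y)=\mathbf E\Psi(y+\mathbf Y'(0))$ is smooth, and its derivatives of the first two orders are bounded by $C$.

If $\Psi$ is even, then so is $G$. Hence

$$|\nabla G(y)|\le C\min(1,|y|),\qquad|G(y)-G(0)|\le C\min(1,|y|^2).$$

The first bound gives (ii) with $\nu=N$. Now let $G$ correspond to $Y'=Y$. With probability at least $1-2e^{-p}$, the r.v. $\Xi(Y)$ differs from $\int_{I'}G(\mathbf z(t))\,dt$ by at most $C\Delta$. The second bound gives

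$$\int_{I'}|G(\mathbf z(t))-G(0)|\,dt\le CN,\qquad|\mathbf E\Psi(\mathbf Z(0))-G(0)|=|\mathbf EG(\mathbf z(0))-G(0)|\le Cm .$$

So $|\widehat U_\Psi|\le C(\Delta+N+m)\le CW$ with probability at least $1-11e^{-p}$.

For arbitrary $\Psi$, condition (ii) holds with $\nu=1$, and $|G(y)-G(0)|\le C\min(1,|y|)$. With the same probability,

$$|\widehat U_\Psi|\le C(\Delta+\sqrt{pq}+\sqrt N+\sqrt m)\le C(W+\sqrt W).$$

Since $|\widehat U_\Psi|\le2$, this implies $|\widehat U_\Psi|\le C\sqrt W$. It remains to choose $p$ as in the proof of Theorem 2.1. Theorem 2.2 is proved.
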